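# Optimal Rate of First Order Algorithms for Large Non-Euclidean Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast an average of $m$ smooth convex functions on $\mathbb R^d$ can be minimized when the norm is not Euclidean and $m$ exceeds a fixed power of $d$. After $S$ passes over the components, accelerated variance reduction guarantees the error $\widetilde{\mathcal O}(LR^2d/(mS^2))$, where $L$ is the smoothness constant and $R$ is the diameter of the domain. We improve this to $\widetilde{\mathcal O}(LR^2d/(mS^3))$ in every norm. For the $\ell_\infty$ norm we prove a matching lower bound for all randomized algorithms, up to about $\sqrt d$ passes. More generally, we find the optimal rate for every $\ell_p$ norm with $2\le p\le\infty$ and every Hölder exponent. For smooth components it is $S^{-(3-2/p)}$, so the usual accelerated rate is optimal only at $p=2$. The algorithm replaces the fixed mirror function by an entropic barrier learned from the components.

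## 1 Introduction

Section 1.1 states the problem. Section 1.2 reviews the known bounds and summarizes our contribution.

### 1.1 Finite Sums in an Arbitrary Norm

We consider
$$\min_{x\in\mathcal X}\ \frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is a known convex body of diameter at most $R$ in a norm $\|\cdot\|$. For now, each $f_i$ is convex and $L$-smooth in that norm.

A *query* returns the value and the gradient of one component at one point, and a *pass* is $m$ queries. We count the queries needed to find a point with objective error at most $\epsilon$ with probability $2/3$. We write $\kappa=LR^2/\epsilon$.

Luo, Xie and Huo [19] observed that the semi-dual of entropic optimal transport (OT) has the form (1) in the $\ell_\infty$ norm. Their accelerated stochastic mirror descent, PDASMD, works in any norm. Its complexity depends on the ratio $\gamma$ between the smoothness and the strong convexity of the mirror function, and they raised the question of reducing $\gamma$.

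John's theorem gives $\gamma\le d$ in every norm. For $\ell_\infty$, a standard argument shows that this is best possible. After mollification, the Hessian of the mirror function has diagonal entries at least one, so its quadratic form averages at least $d$ over sign vectors.

It remains to ask whether the factor $d$ belongs to the problem or only to mirror descent. We show that for large sums the true factor is $d/S$, where $S$ is the number of passes.

**Table 1.** Query complexity of (1) in an arbitrary norm, without logarithmic factors. SVRG and Katyusha are run in the Euclidean norm given by John's theorem. The exponent $C$ is an absolute constant.

| Year | Algorithm | Order of complexity |
|---|---|---|
| 1956 | Frank–Wolfe [12] | $m\kappa$ |
| 1996 | Cutting planes [21] | $md$ |
| 2013 | SVRG [15] | $m+d\kappa$ |
| 2017 | Katyusha [1] | $m+\sqrt{md\kappa}$ |
| 2023 | PDASMD [19] | $m\sqrt\kappa+\sqrt{md\kappa}$ |
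| 2027 | PEBD (this paper) | $m+m^{2/3}(d\kappa)^{1/3}+d^{C}$ |
| 2027 | Lower bound for $\ell_\infty$, $m\ge d$, $\kappa\le m\sqrt d$ (this paper) | $m+m^{2/3}(d\kappa)^{1/3}$ |

### 1.2 Literature Review

Three techniques apply to (1).

- The first uses full gradients. For a single function on a high-dimensional $\ell_\infty$ ball, Guzmán and Nemirovski [14] proved that the $1/S$ rate of Frank–Wolfe is optimal up to a logarithm.
- The second combines variance reduction with acceleration [1, 19]. In the Euclidean norm it needs $\widetilde{\mathcal O}(m+\sqrt{m\kappa})$ queries. Woodworth and Srebro [22] proved that this is optimal, using instances of dimension about $\kappa^2$.
- The third uses cutting planes [2, 21], and its guarantees require about $d$ passes. Dong et al. [10] improve this when each component depends on few coordinates.

To our knowledge, no earlier algorithm improves on the $1/S^2$ rate for the class (1) with far fewer than $d$ passes. Rates beyond the classical ones were recently found for a single function in *mismatched* geometry, such as Euclidean smoothness over an $\ell_1$ ball [5, 16, 20]. In our setting one norm measures both the smoothness and the domain, and the gain comes from the sum structure.

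**Our Contribution.**

- We give an algorithm with error $\widetilde{\mathcal O}(LR^2d/(mS^3))$ after $\widetilde{\mathcal O}(mS+d^C)$ queries, in every norm (Theorem 1). For the $\ell_p$ ball with $p\ge 2$ and $\nu$-Hölder gradients, the error is
$$\widetilde{\mathcal O}\left(\frac{LR^{1+\nu}}{m\,S^{1+\nu}}\Big(\frac dS\Big)^{1-(1+\nu)/p}\right).$$
- We prove that this error is unavoidable for all $p\in[2,\infty]$, all $\nu\in[0,1]$ and all $m\ge d$, up to about $\sqrt d$ passes (Theorem 2).

The two bounds match when $m\ge d^C$. The constant $C$ is large and we have not optimized it. In particular, we claim no new running time for OT, where $m=d$.

**Paper Organization.** Section 2 presents the algorithm and its complexity. Section 3 gives the lower bound, and Section 4 discusses open questions. The proofs are in the appendices.

## 2 Probed Entropic Barrier Descent (PEBD)

We first fix notation. We then state the algorithm and its rate, and apply it to linearly constrained problems.

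### 2.1 Definition and Notation

**Notations.** The dual norm is $\|\cdot\|_*$, and $a_+=\max(a,0)$. The *tangent* of a convex function at a point is the affine minorant given by the oracle there. A set drawn *at rate* $q$ contains each index independently with probability $q$. The symbols $\widetilde{\mathcal O}$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(2+md\kappa)$.

**Definition 1 (Penalized entropic barrier).** Let $P$ be a convex body, with Lebesgue measure scaled so that $P$ has volume one. Let $V\ge0$ be convex and continuous on $P$. For a probability density $\pi$ on $P$ and an interior point $x$, put
$$\mathcal E(\pi)=\int_P\pi\,(V+\log\pi),\qquad B(x)=\min\{\mathcal E(\pi):\ \pi\text{ has mean }x\}.$$

For $V=0$ this is the entropic barrier of Bubeck and Eldan [3].

### 2.2 General Formulation and PEBD Algorithm

We work under two assumptions.

**Assumption 1 (Hölder components).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex. For some $\nu\in[0,1]$, all subgradients $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$ satisfy $\|g-g'\|_*\le L\|x-x'\|^\nu$, with $0^0=1$.

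**Assumption 2 (Geometry).** Let $p\in[2,\infty]$. If $p<\infty$, we know a Lipschitz convex function $w:\mathcal X\to[0,1]$ with
$$w(a)+w(b)-2w\big(\tfrac{a+b}2\big)\ge(\|a-b\|/R)^p .$$
If $p=\infty$, nothing is assumed and we set $w=0$.

The case $p=\infty$ therefore covers every norm and every convex body. For an $\ell_p$ ball of diameter $R$, Clarkson's inequality shows that $w(x)=\|2x/R\|_p^p$ works. From now on,
$$\kappa=\frac{LR^{1+\nu}}{\epsilon},\qquad \alpha=\frac{1+\nu}p,\qquad S_\epsilon=\min\Big\{\Big(\frac{d^{1-\alpha}\kappa}{m}\Big)^{\frac1{2+\nu-\alpha}},\ \sqrt d\Big\}.$$

**Stages.** Rescale so that $L=R=1$, and assume $\kappa\ge1$ without loss of generality. Put $F=\sum_if_i$, and fix a minimizer $x^*$ with value $F^*$. The goal is $F(x)\le F^*+m/\kappa$.

The input of a stage is a point $\bar x$, a number $\Delta$, and a tangent $\ell_i$ of each $f_i$ at some point of the domain. With $\ell=\sum_i\ell_i$, the input must satisfy
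$$F(\bar x)-\ell(x^*)\le\Delta.\tag{2}$$
Write $D_i=f_i-\ell_i\ge0$. Then (2) implies $F(\bar x)-F^*\le\Delta$ and $\sum_iD_i(x^*)\le\Delta$.

For the first stage, take all tangents at one point, let $\bar x$ minimize $\ell$, and set $\Delta=m$. Condition (2) holds because $D_i\le1$ on $\mathcal X$. At this moment we also replace $\mathcal X$ by $\{z\in\mathcal X:\ell(z)\le\ell(\bar x)+m\}$. This set contains $x^*$, and $F$ varies by at most $2m$ on it. Each stage halves $\Delta$, and we stop when $\Delta\le m/\kappa$.

**Parameters.** Let $\Lambda=\lceil C_0\log(2md\kappa)\rceil$ for a large absolute constant $C_0$, and set
$$K=\Lambda^8\lceil S_\epsilon\rceil,\quad \delta=\frac1K,\quad T=\Lambda^4K,\quad \mu=\max\Big\{K,\frac dK\Big\},\quad q=\frac K\mu,$$
$$\Gamma=\frac{\Delta}{\Lambda^2},\quad\lambda=\frac\mu\Gamma,\quad\tau=\frac{\Gamma}{\Lambda\mu},\quad\sigma=\frac\tau\Lambda,\quad v=F(\bar x)-\Delta .$$
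We write $\mathrm{poly}$ for a quantity bounded by $(d\Lambda)^c$, where $c$ is absolute and independent of $C_0$. Five further parameters $N,N',\eta,\theta,\theta'$ are fixed in Lemma 7. Each of $N$, $N'$, $1/\eta$, $\Delta/\theta$ and $\Delta/\theta'$ is $\mathrm{poly}$.

**State.** A stage keeps a body $P$, an iterate $x$, an active set $\mathcal A$ of indices, two convex penalties $V$ and $W$, and a piecewise affine model $\widehat F$. The barrier $B$ always refers to the current $V$. For $z\in P$, define
$$x[z]=(1-\delta)x+\delta z,\qquad U=W+\lambda(\widehat F-v),$$
$$\Psi(z)=B(x[z])-B(x)+U(z),\qquad\Phi=\min_P\Psi .$$

The algorithm moves toward a near-minimizer of $\Psi$. It never evaluates $B$, and instead samples from two log-concave laws.

- The *probe law* $\pi$ is the law of $X_1$ when $2N$ independent points of $P$, with density proportional to $e^{-V}$, are conditioned to have average $x$.
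- The *proposal law* $\omega$ has density proportional to $r_N(x[z])e^{-NU(z)}$ on $P$. Here $r_N$ is the density of $(X_1+\dots+X_N)/N$ under the measure $\prod_ke^{-V(X_k)}dX_k$ on $P^N$.

---

**Algorithm 1. One stage of PEBD**

1. Draw $I_0$ at rate $\eta$, and put $P=\{z\in\mathcal X:\sum_{i\in I_0}D_i(z)\le2\Delta\}$. Set $\mathcal A=\emptyset$, $V=0$, $W=\mu w$ and $\widehat F\equiv v$. Let $x$ be the average of $N$ uniform points of $P$. Perform $T$ iterations of Steps 2–5.

2. **Probe.** Draw $10^4\Lambda$ points from $\pi$, and query all components at them. Add to $\mathcal A$ every $i$ with $D_i>\theta$ at one of these points.

3. **Propose.** Let $y$ and $\widehat\Sigma$ be the empirical mean and covariance of $N'$ points from $\omega$. For an affine function $t$, put $|t|^2=t(y)^2+\nabla t^\top\widehat\Sigma\,\nabla t$. Let $t_i$ be the tangent of $D_i$ at $y$, and define
$$\mathcal C=\{i\notin\mathcal A:|t_i|>\theta'\},\qquad a^\circ=\ell+\sum_{i\notin\mathcal C}t_i .$$
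These two objects are not computed in full. Draw $n=\lceil\eta m\rceil$ independent uniform indices $i_k$, and compute the estimate
$$a=\ell+\sum_{i\in\mathcal A}t_i+\frac mn\sum_{k:\ i_k\notin\mathcal A\cup\mathcal C}t_{i_k}.$$
If $a(y)>\widehat F(y)+\Gamma$, replace $\widehat F$ by $\max(\widehat F,a)$ and repeat Step 3.

4. **Test.** Put $x^+=x[y]$. For $i\notin\mathcal A$, let $u_i$ be the tangent of $D_i$ at $x^+$. Let $e_i=D_i(x^+)$ if this exceeds $4\theta$, and $e_i=0$ otherwise. For $j=0,1,\dots,\lceil\log_2(1/q)\rceil$, draw a batch $I$ of indices outside $\mathcal A$ at rate $\min(1,2^jq)$, query it at $x^+$, and check the following.
   - If $j=0$ and $E:=\sum_{i\in I}e_i\ge\tau$, *reject*. Add to $\mathcal A$ all $i\in I$ with $e_i>0$, and add to $V$ the function
   $$\psi=\sum_{i\in I,\ e_i>0}\frac{e_i}E\,\psi_i,\qquad\psi_i(z)=\Big(1+32\,\frac{u_i(z)-u_i(x^+)}{u_i(x^+)-u_i(x)}\Big)_+ .$$
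   - If $j\ge1$ and some $i\in I$ has $e_i\ge2^{j-1}\sigma$, *reject*. Add one such $i$ to $\mathcal A$, and add to $W$ the function $\chi(z)=2^j\big(2u_i(x[z])/e_i-1\big)_+$, with $x$ frozen at its current value.

   After a rejection, return at once to Step 3.

5. **Accept.** Set $x\leftarrow x^+$.

6. **Output.** Let $\bar x'$ be the iterate with the smallest value of $F$. Draw $z$ with density proportional to $e^{-K(\delta V+U)}$ on $P$, and let $a$ be the piece of $\widehat F$ active at $z$. With the $\mathcal C$ and $t_i$ belonging to that piece, put $\ell_i'=\ell_i+t_i$ for $i\notin\mathcal C$, and $\ell'_i=\ell_i$ otherwise. If $a$ is the initial constant $v$, keep all $\ell_i$. Return $\bar x'$, $(\ell'_i)$ and $\Delta/2$.

---

**Remark 1.** We explain the cubic rate for $p=\infty$ and $\nu=1$, where only the test with $j=0$ can reject. A component that the model ignores can grow by about $\delta^2$ in one step. A volume argument of cutting-plane type would allow about $d$ such surprises. This gives the total error $d\delta^2$, which is the rate of Katyusha.

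The probes expose most components before they do harm. Each remaining surprise raises $\Phi$ by a constant (Lemma 3), and an accepted step barely lowers $\Phi$ (Lemma 4). However, $\Phi$ measures the change of the barrier over one short step, so it is only about $\delta d$ (Lemma 2). Hence there are about $\delta d$ surprises, and the total error is $d\delta^3$.

**Remark 2.** Several ingredients come from earlier work. Subtracting stored tangents is the control variate of SVRG [15]. Sampling components and keeping the violators follows Clarkson [6]. Cutting at sampled centroids follows [2], and Dong et al. [10] combined cuts with the entropic barrier for finite sums. Minimizing over a contracted domain is the step of contracting-point methods [9]. The two sampling laws use Gibbs conditioning [7]. The potential $\Phi$ and the count of rejections are, to our knowledge, new.

The complexity of PEBD is as follows.

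**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, PEBD finds a point with error at most $\epsilon$ with probability at least $2/3$, using*
$$\widetilde{\mathcal O}\big(m+mS_\epsilon+d^C\big)$$
*queries. In particular, for smooth components in any norm it uses $\widetilde{\mathcal O}\big(m+m^{2/3}(d\kappa)^{1/3}+d^C\big)$ queries.*

The proof is in Appendix B.

**Remark 3.** The term $\sqrt d$ in $S_\epsilon$ marks the point where $q=1$, so that every test reads all components. The subject of this paper is the range below that point. There, the rejections may far outnumber the passes, and they must be detected from small batches.

### 2.3 Applying to Linearly Constrained Problems

The general problem in [19] minimizes a strongly convex function under $d$ linear constraints. Its dual is assumed to be an average of $m$ convex functions $\phi_i$, each $L_i$-smooth in a given norm. Let $\bar L$ be the average of the $L_i$, and suppose that some dual solution has norm at most $R$.

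**Corollary 1.** *The dual objective can be minimized to accuracy $\epsilon$, with probability at least $2/3$, using*
$$\widetilde{\mathcal O}\big(m+m^{2/3}(d\bar LR^2/\epsilon)^{1/3}+d^C\big)$$
*queries to the $\phi_i$.*

*Proof.* Split $\phi_i$ into $\max\{1,\lceil L_i/\bar L\rceil\}$ equal parts. This gives between $m$ and $2m$ components with the same sum, each $\bar L$-smooth. Apply Theorem 1 on the ball of radius $R$, with $p=\infty$, $\nu=1$ and accuracy $\epsilon/2$. ∎

No mirror function has to be chosen, so the parameter $\gamma$ does not appear.

## 3 A Matching Lower Bound

In this section we show that the rate of PEBD cannot be improved. The algorithms considered may be randomized and may query any points of $\mathbb R^d$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $p\in[2,\infty]$, $\nu\in[0,1]$ and $m\ge d$, and let $S$ be an integer with $1\le S\le c\sqrt{d/\log(2m)}$. Let $\mathcal X$ be an $\ell_p$ ball of diameter $R$. For every algorithm making fewer than $mS/400$ queries, there are components satisfying Assumption 1 in the $\ell_p$ norm on which its error is at least*
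$$\frac{c}{\log^3(2m)}\cdot\frac{LR^{1+\nu}}{m\,S^{1+\nu}}\Big(\frac dS\Big)^{1-\alpha}$$
*with probability at least $0.9$.*

The proof is in Appendix C. It uses chains with a dead zone as in [22], a version of the wall function of Bubeck et al. [4], disjoint random sign blocks as in [8], and the local smoothing of [14]. We hide each link of a chain in a single component, and place about $d/S^2$ chains side by side.

**Corollary 2.** *Let $m\ge d^C$, $p\in[2,\infty]$ and $\nu\in[0,1]$. The randomized query complexity of (1) on an $\ell_p$ ball is $\widetilde\Theta(m+mS_\epsilon)$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with the largest admissible $S$ whose error bound exceeds $\epsilon$.

If there is no such $S$, then $S_\epsilon=\widetilde{\mathcal O}(1)$. In that case, let one random component be a steep linear function with a random sign, and let the others be zero. Finding the sign with probability $2/3$ takes $m/3$ queries. ∎

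Table 2 lists the main special cases. For smooth Euclidean components and $m\ge d$, Theorem 2 also shows that Katyusha is optimal already in dimension about $\kappa/m$.

**Table 2.** Optimal query complexity for $m\ge d^C$ and $S_\epsilon<\sqrt d$, without logarithmic factors.

| Norm | Smooth ($\nu=1$) | Nonsmooth ($\nu=0$) |
|---|---|---|
| $\ell_2$ | $m+\sqrt{m\kappa}$ | $m+(md\kappa^2)^{1/3}$ |
| $\ell_\infty$, or the worst norm | $m+m^{2/3}(d\kappa)^{1/3}$ | $m+\sqrt{md\kappa}$ |

## 4 Discussion and Future Study

For large smooth finite sums, an arbitrary norm costs a factor $d/S$ in the error relative to the Euclidean norm, whereas mirror descent pays a factor $d$. We mention three questions that remain open.

The first is to remove the term $d^C$. Consider $\ell_\infty$-smooth sums with $m=d=n$, which is the shape of the OT semi-dual. For $1\le\kappa\le n^{3/2}$, the complexity of this class now lies between $\widetilde\Omega(n\kappa^{1/3})$ and the $\mathcal O(n\kappa^{1/2})$ of PDASMD. We conjecture that the lower bound is the right one, but we have not proved it.

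The second is to find a practical algorithm with the cubic rate. PEBD relies on general log-concave sampling and has large logarithmic factors, so we report no experiments.

The third is to recover a primal solution in Corollary 1 at the same rate, as [19] does at the quadratic rate.

## Appendix A. Log-Concave Measures and the Barrier

We use the following published facts.

- **(F1)** [18] Marginals and convolutions of log-concave densities are log-concave, and so are their one-dimensional distribution and tail functions. A closed half-space containing the mean has probability at least $1/e$. A one-dimensional log-concave density with variance one is bounded by one, and its fourth central moment is bounded by an absolute constant.
- **(F2)** [11] The maximum of a log-concave density on $\mathbb R^d$ is at most $e^d$ times its value at the mean.
- **(F3)** [13, 17] Let $Q\subset\mathbb R^n$ be a convex body with a separation oracle. Suppose that $Q$ contains a ball of radius $r_1$ and lies in a known ball of radius $r_2$. Let $H:Q\to[0,H_0]$ be a known convex function. Then the density proportional to $e^{-H}$ can be sampled within total variation $\zeta$, with a number of oracle calls polynomial in $n$ and $\log\big((2+H_0)r_2/(r_1\zeta)\big)$.

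By duality for exponential families, the minimum in Definition 1 is attained at
$$\pi_x(z)=\exp\big(B(x)+\langle\vartheta,z-x\rangle-V(z)\big)$$
for some vector $\vartheta$. By (F2),
$$\max\pi_x\le e^{d+B(x)}.\tag{3}$$

**Lemma 1 (The barrier).** *The function $B$ is convex and nonnegative. Let $x$ and $u$ be interior points of $P$, and let $z\in P$.*

(a) $B(x[z])\le B(x)+2\delta d+\delta V(z)$.

(b) $e^{-d-NB(u)}\le r_N(u)\le(eN)^de^{-(N-1)B(u)}$.

(c) *The probe law $\pi$ is log-concave with mean $x$. If $N\ge B(x)+d\log(2e^2N)$, then $\mathcal E(\pi)\le B(x)+1$.*

*Proof.* The functional $\mathcal E$ is convex. It is nonnegative because $V\ge0$ and $P$ has volume one. Both properties pass to $B$.

(a) Let $X\sim\pi_x$. The law of $(1-\delta)X+\delta z$ has mean $x[z]$. Its entropy is smaller than that of $X$ by $-d\log(1-\delta)\le2\delta d$. Its expected penalty is at most $\mathbb EV(X)+\delta V(z)$.

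(b) Let $h$ be the density of the average of $N$ independent points from $\pi_u$. The formula for $\pi_u$ gives $r_N(u)=e^{-NB(u)}h(u)$. The density $h$ is log-concave, has mean $u$, and is supported in $P$. Hence $h(u)\ge e^{-d}$ by (F2). Also $h\le N^d\max\pi_u$, and (3) gives the upper bound.

(c) Log-concavity follows from (F1), and the mean is $x$ by symmetry. The conditional law is unchanged if the $2N$ points are drawn from $\pi_x$. Relative to $\pi_x^{\otimes N}$, the first $N$ points therefore have density
$$\frac{\pi_x^{*N}(2Nx-X_1-\dots-X_N)}{\pi_x^{*2N}(2Nx)}\le\frac{e^{d+B(x)}}{e^{-d}(2N)^{-d}}\le e^N .$$
Relative entropy with respect to a product measure is superadditive, so $\mathrm{KL}(\pi\|\pi_x)\le1$. Since $\pi$ has mean $x$, we have $\mathcal E(\pi)=B(x)+\mathrm{KL}(\pi\|\pi_x)$. ∎

## Appendix B. Proof for Theorem 1

We analyze one stage whose input satisfies (2), with $m/\kappa<\Delta\le m$. For large $C_0$, every quantity of the form $m\kappa\cdot\mathrm{poly}$ below is at most $e^{\Lambda/8}$.

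Assumption 1 gives
$$0\le D_i(z+h)\le D_i(z)+\langle g,h\rangle+\|h\|^{1+\nu}\qquad\text{for }g\in\partial D_i(z).\tag{4}$$
On $\mathcal X$, each $D_i$ is at most one and is $1$-Lipschitz. Thus $P$ contains $(1-1/\kappa)x^*+\mathcal X/\kappa$. Condition (2) also gives $F^*-\Delta\le v\le\ell(x^*)\le F^*$.

Suppose $q<1$. Then $K<\sqrt d$ and $\mu=d/K$, and the definition of $K$ gives
$$\delta^{1+\nu}\mu^{1-\alpha}\le \frac{m}{\kappa\Lambda^8}\le\frac{\sigma\mu}{\Lambda^4}.$$
Therefore
$$\sigma\ge(8\delta)^{1+\nu}\mu^{-\alpha}\qquad\text{whenever }q<1.\tag{5}$$

We call a run *regular* as long as the following conditions have held.

- **(R1)** Initially $B(x)\le1$. For all $z\in P$, we have $\sum_i\min\{D_i(z),\Delta/(d\Lambda)\}\le9\Delta/\eta$.
- **(R2)** At each probe, $\mathcal E(\pi)\le B(x)+1$. After the probe, every $i\notin\mathcal A$ has $\pi(D_i>\theta)\le10^{-4}$.
- **(R3)** In each execution of Step 3, $\Psi(y)\le\Phi+0.01$ and $4\theta|\mathcal C|\le\delta\Gamma$. The functions $a$ and $a^\circ$ differ by at most $\Gamma$ at $y$ and at $x^*$.
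- **(R4)** Each accepted proposal has $\sum_{i\notin\mathcal A}e_i\le\delta\Gamma$.

Lemmas 2–6 concern regular runs. Lemma 7 shows that the run stays regular with high probability.

Condition (R2) implies
$$D_i(x)\le\theta\qquad\text{for }i\notin\mathcal A.\tag{6}$$
Otherwise $D_i$ would exceed $\theta$ on a half-space containing the mean of $\pi$, contradicting (F1).

**Lemma 2 (The potential is small).** *While at most $\Lambda^7\mu$ rejections have occurred,*
$$\delta V(x^*)\le\mu,\qquad W(x^*)\le2\mu,\qquad\Phi\le\Psi(x^*)\le2\Lambda^2\mu .$$
*Moreover, $V$ and $U$ are at most $\kappa\cdot\mathrm{poly}$ on $P$.*

*Proof.* If $e_i>0$, then $u_i(x)\le\theta<e_i/4$ by (6). Since $u_i\le D_i$, we get
$$\psi_i(z)\le1+\frac{64D_i(z)}{e_i},\qquad\chi(z)\le\frac{2^{j+1}\delta D_i(z)}{e_i}\le\frac{4\delta D_i(z)}\sigma .$$
An index takes part in at most one rejection, because it then joins $\mathcal A$. Hence
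$$V(z)\le\Lambda^7\mu+\frac{64}\tau\sum_iD_i(z),\qquad W(z)\le\mu+\frac{4\delta}\sigma\sum_iD_i(z).$$
The first two claims follow from $\sum_iD_i(x^*)\le\Delta=\Lambda^3\mu\tau=\Lambda^4\mu\sigma$ and $\delta\le\Lambda^{-8}$.

Every $a^\circ$ is a minorant of $F$, so (R3) gives $\widehat F(x^*)-v\le\Delta+\Gamma$. Lemma 1(a) and $\delta d\le\mu$ now give
$$\Psi(x^*)\le5\mu+(\Lambda^2+1)\mu\le2\Lambda^2\mu .$$
The last claim follows from $\sum_iD_i\le m$ and $|a-v|\le5m$ on $\mathcal X$. ∎

We give a rejection at level $j$ the *weight* $2^j$.

**Lemma 3 (Rejections raise the potential).** *Rejections of total weight $M'$ within one iteration raise $\Phi+B(x)$ by at least $M'/8$. They raise $B(x)$ by at most $1+M'/16$.*

*Proof.* Write $\Theta=\Phi+B(x)=\min_z\{B(x[z])+U(z)\}$. Updates of $\widehat F$ can only raise $\Theta$.

*A rejection at level $0$.* Let $\pi^+=\pi_{x^+}$, computed before $V$ changes. Take any $z\in P$ and any density $\pi'$ with mean $x[z]$. Let $s$ be the total variation distance between $\pi'$ and $\pi^+$.

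The equal mixture $\bar\pi$ of these two densities has mean $x[(y+z)/2]$. By Pinsker's inequality,
$$\mathcal E(\pi')+\mathcal E(\pi^+)-2\mathcal E(\bar\pi)=\mathrm{KL}(\pi'\|\bar\pi)+\mathrm{KL}(\pi^+\|\bar\pi)\ge s^2 .$$
The convexity of $U$ and (R3) then give $\mathcal E(\pi')+U(z)\ge\Theta-0.01+s^2$.

Each $\psi_i$ is at least one on a half-space containing $x^+$. By (F1), $\mathbb E_{\pi'}\psi\ge(1/e-s)_+$. Since $s^2+(1/e-s)_+\ge e^{-2}$, the new value of $\Theta$ is at least $\Theta+e^{-2}-0.01\ge\Theta+1/8$.

*A rejection at level $j\ge1$.* Here $q<1$, so (5) applies. Use (4) at $x$ with $h=\pm(x^+-x)$, together with (6). This gives $e_i\le2\theta+2\delta^{1+\nu}$, and hence $e_i\le4\delta^{1+\nu}$. For $p=\infty$ this is less than $\sigma$, so no such rejection occurs.

Let $p<\infty$. Use (4) at $x^+$, with a step of length $e_i^{1/(1+\nu)}$ in the steepest descent direction of $u_i$. This gives $\|\nabla u_i\|_*\le2e_i^{\nu/(1+\nu)}$. Put $r=e_i^{1/(1+\nu)}/(8\delta)$.

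If $\|z-y\|\le r$, then $u_i(x[z])\ge3e_i/4$, so $\chi(z)\ge2^{j-1}$. If $\|z-y\|>r$, then Assumption 2 and the convexity of $\Psi-\mu w$ give $\Psi(z)\ge\Phi-0.01+\mu r^p$. By (5) and $\alpha\le1$,
$$\mu r^p=\mu(8\delta)^{-p}e_i^{1/\alpha}\ge2^{j-1}.$$
So $\Theta$ rises by at least $2^{j-1}-0.01\ge2^j/8$.

*The change of $B(x)$.* Only rejections at level $0$ change $B$. Let $X$ follow the probe law $\pi$ of this iteration, and put
$$\xi=\frac{u_i(X)-u_i(x)}{u_i(x^+)-u_i(x)} .$$
This variable is log-concave with mean zero, and $\Pr(\xi\ge1)\le10^{-4}$ by (R2). Its distribution function and its tail function are log-concave, and both are at least $1/e$ at zero. Thus
$$\Pr(\xi\le31/32)\ge e^{-1/32}(1-10^{-4}),\qquad\Pr(\xi\ge1+s)\le10^{-4}e^{-s}\quad(s\ge0).$$
It follows that
$$\mathbb E_\pi\psi_i\le\Pr(\xi>31/32)+32\,\mathbb E(\xi-1)_+\le\tfrac1{32}+33\cdot10^{-4}<\tfrac1{16}.$$
So each rejection raises $\mathcal E(\pi)$ by at most $1/16$. At the probe, $\mathcal E(\pi)$ exceeds $B(x)$ by at most one, and $B(x)\le\mathcal E(\pi)$ holds throughout the iteration. This proves the second claim. ∎

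**Lemma 4 (One accepted step).** *An acceptance replaces $\Phi$ by a value $\Phi^+\ge(1-\delta)\Phi-0.01$. Moreover,*
$$F(x^+)\le(1-\delta)F(x)+\delta\widehat F(y)+4\delta\Gamma .\tag{7}$$

*Proof.* Let $\Psi^+$ be the function $\Psi$ at the new iterate. For $z\in P$, put
$$x^{++}=(1-\delta)x^++\delta z,\qquad\tilde y=\frac{(1-\delta)y+z}{2-\delta}\in P .$$
Expanding both sides shows that
$$x[\tilde y]=\frac{(1-\delta)x+x^{++}}{2-\delta}.$$
Since $B$ and $U$ are convex and $U\ge0$,
$$(2-\delta)\Phi\le(2-\delta)\Psi(\tilde y)\le B(x^{++})-B(x)+U(y)+U(z)=\Psi(y)+\Psi^+(z).$$
The first claim follows from (R3).

The function $\ell+\sum_{i\notin\mathcal C}D_i$ is convex and at most $F$. At $y$ it equals $a^\circ(y)$, which is at most $\widehat F(y)+2\Gamma$ by (R3) and the stopping rule of Step 3. The omitted terms satisfy
$$\sum_{i\in\mathcal C}D_i(x^+)\le4\theta|\mathcal C|+\sum_{i\notin\mathcal A}e_i\le2\delta\Gamma$$
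by (R3) and (R4). Together these bounds give (7). ∎

Let $x_t$ be the iterate at the start of iteration $t$, and let $b_t$ be the value of $B(x_t)$ at that time. Let $M_t$ be the weight rejected in iteration $t$.

**Lemma 5 (Few rejections).** *The total weight $M$ of all rejections is at most $48\Lambda^6\mu$. Moreover,*
$$b_t\le1+3t\Lambda^2\mu+\tfrac1{16}\sum_{s<t}M_s .\tag{8}$$
*In particular, $B(x)$, $|\Phi|$ and $\Psi(x^*)$ are always at most some $\Pi=\mathrm{poly}$.*

*Proof.* Initially $\Phi\ge-B(x)\ge-1$. By Lemma 3, the rejections of iteration $t$ change $\Phi$ by at least $M_t/16-1$. While Lemma 2 applies, Lemma 4 shows that an acceptance lowers $\Phi$ by at most $2\delta\Lambda^2\mu+0.01$. So at every such moment,
$$2\Lambda^2\mu\ge\Phi\ge\frac M{16}-1-2T-2\delta T\Lambda^2\mu .$$
Since $\delta T=\Lambda^4$ and $T\le\Lambda^4\mu$, this gives $M\le48\Lambda^6\mu$. The number of rejections grows by one at a time, so it never reaches $\Lambda^7\mu$. Hence Lemma 2 applies throughout.

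An acceptance raises $B(x)$ by at most $\Psi(y)\le2\Lambda^2\mu+0.01$. Together with Lemma 3, this gives (8). Finally, $\Phi\ge-B(x)$. ∎

**Lemma 6 (One stage).** *Given a regular run, the output satisfies (2) with $\Delta/2$ in place of $\Delta$, with probability at least $1-26/\Lambda^2$.*

*Proof.* Let $G=\delta V+U$ at the end of the stage, and let $G_0=\min_PG\ge0$. The functions $V$ and $U$ only increase. So Lemma 1(a) and (R3) give $\Psi(y)\le2\mu+G_0+0.01$ at every acceptance.

Put $c_t=b_t+\frac1{16}\sum_{s\ge t}M_s\ge0$. By Lemma 3 and $W\ge0$, the point accepted in iteration $t$ satisfies
$$\Psi(y)\ge c_{t+1}-c_t-1+\lambda(\widehat F(y)-v).$$
Define
$$E_t=\lambda(F(x_t)-v)-G_0-7\mu,\qquad Y_t=E_t+\delta c_t .$$
Combining the two bounds on $\Psi(y)$ with (7) gives
$$Y_{t+1}\le Y_t-\delta E_t=(1-\delta)Y_t+\delta^2c_t .\tag{9}$$

We have $Y_0\le e^\Lambda$. By Lemma 5, $\delta c_t\le3\Lambda^3\mu+\mu$ for $t\le\Lambda K$. The second form of (9) then gives $Y_{\Lambda K}\le4\Lambda^3\mu$.

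Suppose that $E_t>\mu$ for all $t$ with $\Lambda K\le t\le T$. The first form of (9) would give
$$0<Y_T\le4\Lambda^3\mu-(\Lambda^4-\Lambda)\mu<0,$$
which is impossible. Therefore
$$\lambda(F(\bar x')-v)\le G_0+8\mu .\tag{10}$$

Now let $z$ and $a$ be as in Step 6. The vector field $(z-x^*)e^{-KG(z)}$ has nonnegative flux through the boundary of $P$. The divergence theorem gives
$$\mathbb E\langle\nabla G(z),z-x^*\rangle\le d/K\le\mu .$$
By convexity and Lemma 2, for almost every $z$,
$$G(z)-\langle\nabla G(z),z-x^*\rangle\le\delta V(x^*)+W(x^*)+\lambda(a(x^*)-v)\le3\mu+\lambda(a(x^*)-v).$$
Hence $\lambda(\mathbb E\,a(x^*)-v)\ge G_0-4\mu$.

Each $\ell_i'$ is a tangent of $f_i$. Their sum satisfies $\ell'(x^*)\ge a(x^*)-\Gamma$, by (R3) or by $\ell(x^*)\ge v$. With (10), we obtain
$$\mathbb E[F(\bar x')-\ell'(x^*)]\le13\Gamma .$$
The quantity in brackets is nonnegative, so Markov's inequality completes the proof. ∎

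**Lemma 7 (The sampling steps).** *The parameters $N,N',\eta,\theta',\theta$ can be chosen so that the following holds with probability at least $1-\Lambda^{-2}$. The run is regular, Step 3 is executed $\mathrm{poly}$ times, and Step 3 and all the samplers together use $\mathcal O(m)+\mathrm{poly}$ queries.*

*Proof.* We choose the parameters in the order listed. The number $\Pi$ of Lemma 5 depends on none of them. Every probability below is conditional on no earlier failure, and we finish with a union bound. We first assume exact samplers.

*Choice of $N$.* Put $\tilde\omega(z)=r_N(x[z])e^{NB(x)-NU(z)}$, which is proportional to $\omega$. Lemma 1(b) and $B(x[z])\le\Psi(z)+\Pi$ give
$$e^{-d-N\Psi}\le\tilde\omega\le(eN)^de^{\Pi-(N-1)\Psi}.\tag{11}$$
Contracting $P$ by one half toward a minimizer of $\Psi$ shows that
$$\int_P e^{-N(\Psi-\Phi)/2}\le2^d\int_P e^{-N(\Psi-\Phi)} .$$
With (11), this yields
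$$\omega(\Psi>\Phi+0.01)\le(2e^2N)^d\,e^{2\Pi-(N/2-1)/100}.$$
Choose $N=\mathrm{poly}$ so that the right side is at most $e^{-\Lambda}$. Then Lemma 1(c) applies at every probe. By Lemma 1(b), the initial point has $B(x)\le1$ except with probability $e^{-\Lambda}$. Since $\Psi$ is convex, $\Psi(y)\le\Phi+0.01$ except with probability $N'e^{-\Lambda}$.

*Choice of $N'$.* Let $\bar y$ and $\Sigma$ be the mean and covariance of $\omega$. By (F1) and Chebyshev's inequality,
$$\|y-\bar y\|_{\Sigma^{-1}}\le0.01,\qquad\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma,\tag{12}$$
except with probability $\mathcal O(d^2/N')$.

We next bound the number of repetitions of Step 3. The optimality condition for $\Psi$ gives an affine $h\le\widehat F$ with $\lambda(\widehat F-h)\le\Psi-\Phi$ on $P$. If Step 3 adds $a$ to the model, then $a-h\ge\Gamma$ on a half-space containing $y$. By (F1) and (12), the part of this half-space where $\Psi\le\Phi+0.01$ has probability at least $0.3$. On that part, $U$ rises by at least $\mu-0.01\ge1$. So $Z=\int_P\tilde\omega$ is multiplied by at most $0.9$.

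By Lemmas 1(a) and 2, $\Psi\le e^\Lambda$ on $P$. Hence $\Psi\le\Pi+1$ on $(1-e^{-\Lambda})x^*+e^{-\Lambda}P$, a set of volume $e^{-d\Lambda}$. Then (11) gives $|\log Z|\le\mathrm{poly}$. So each proposal takes $\mathrm{poly}$ repetitions, and Lemma 5 allows only $\mathrm{poly}$ proposals. These bounds do not depend on $N'$. We can therefore choose $N'=\mathrm{poly}$ so that (12) always holds, except with probability $\Lambda^{-3}$.

*The position of $x^*$.* By (11), $\omega(x^*)\ge e^{-A}\max\omega$ for $A=2N\Pi+d\log(e^2N)$. Put $s=1/(2A+2d)$. For a direction $g$, let $H=\{z:\langle g,z-\bar y\rangle\ge0\}$. Log-concavity gives
$$\omega\big((1-s)H+sx^*\big)\ge(1-s)^de^{-sA}\omega(H)\ge e^{-2}.$$
Chebyshev's inequality then gives $s\langle g,x^*-\bar y\rangle\le e\sqrt{g^\top\Sigma g}$. With (12), we obtain some $\Pi_1=\mathrm{poly}$ such that every affine function $t$ satisfies
$$\max\{|t(y)|,|t(x^*)|\}\le\Pi_1|t|.\tag{13}$$

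*Choice of $\eta$.* Put $\mathcal X$ in John position, so that $P$ contains a Euclidean ball of radius $1/\kappa$ and lies in one of radius $d$. By (F1) and (3), each half-space containing $x$ holds at least a fraction $e^{-1-d-\Pi}$ of the volume of $P$. So $x$ is at distance at least $e^{-\mathrm{poly}}$ from the boundary of $P$.

To sample $\omega$, draw $(z,X_1,\dots,X_{N-1})$ with density proportional to
$$\exp\Big(-NU(z)-\sum_{k\le N}V(X_k)\Big),\qquad X_N=Nx[z]-\sum_{k<N}X_k,$$
where all the points must lie in $P$. The domain contains a ball of radius $e^{-\mathrm{poly}}$ around $(x,\dots,x)$. The probe law is sampled in the same way, and the laws in Steps 1 and 6 live on $P$ itself.

Thus (F3) applies to every sampler, with $\zeta=e^{-\Lambda}$, and we couple the approximate samples with exact ones. The functions $V$ and $U$ are explicit, so only the separation oracle of $P$ needs queries. Let $\Pi_2=\mathrm{poly}$ bound the number of separation calls plus the number of executions of Step 3. Set $\eta=1/\Pi_2$.

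*Condition (R1).* Put $s_0=\Delta/(d\Lambda)$, and take a $(\Delta/m)$-net of $\mathcal X$ in the norm $\|\cdot\|$, with at most $(3\kappa)^d$ points. Consider a net point at which $\sum_i\min(D_i,s_0)\ge8\Delta/\eta$. By Chernoff's bound, the same sum over $I_0$ exceeds $4\Delta$, except with probability $e^{-d\Lambda}$. We take a union bound over the net.

At the net point nearest to any $z\in P$, the sum over $I_0$ is at most $3\Delta$. So the full sum there is below $8\Delta/\eta$. Moving back to $z$ adds at most $\Delta$, which proves (R1).

*Choice of $\theta'$ and $\theta$.* Take $\theta'\le s_0$, and let $z\sim\omega$. By (F1) and (12), with probability at least $1/e-0.11>1/4$,
$$D_i(z)\ge t_i(z)\ge t_i(y)+0.1\sqrt{\nabla t_i^\top\Sigma\,\nabla t_i}\ge|t_i|/15 .$$
Averaging (R1) over $z$ gives $\sum_i\min(|t_i|,\theta')\le540\Delta/\eta$. The estimate $a$ is unbiased and $|\cdot|$ is a Euclidean norm, so
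$$|\mathcal C|\le\frac{540\Delta}{\eta\theta'},\qquad\mathbb E|a-a^\circ|^2\le\frac mn\sum_{i:\,|t_i|\le\theta'}|t_i|^2\le\frac{540\,\theta'\Delta}{\eta^2}.$$
Choose $\theta'=\Delta/\mathrm{poly}$ so small that $|a-a^\circ|\le\Gamma/\Pi_1$ in all executions, except with probability $\Lambda^{-3}$. Then set $\theta=\delta\Gamma\eta\theta'/(2160\Delta)$. With (13), this proves (R3).

*Conditions (R2) and (R4).* An index with $\pi(D_i>\theta)>10^{-4}$ escapes a probe with probability at most $e^{-\Lambda}$. This gives (R2).

If $q=1$, then (R4) is immediate. Otherwise let $J=\lceil\log_2(1/q)\rceil$, and split the indices outside $\mathcal A$ according to the size of $e_i$.

- If the terms with $e_i<\sigma$ sum to at least $2\tau/q$, then level $0$ rejects, except with probability $e^{-\Lambda/4}$.
- Let $1\le j<J$. If the terms in $[2^{j-1}\sigma,2^j\sigma)$ sum to at least $\tau/q$, then there are at least $\Lambda/(2^jq)$ of them. Level $j$ misses all of them with probability at most $e^{-\Lambda}$.
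- Level $J$ reads every index, so it finds any term with $e_i\ge2^{J-1}\sigma$.

Outside these failure events, an accepted proposal has $\sum_ie_i\le(J+1)\tau/q\le\delta\Gamma$. This is (R4).

*Cost.* An index joins $\mathcal A$ only when $D_i>\theta$ at one of $\mathrm{poly}$ points of $P$. So $|\mathcal A|\le\mathrm{poly}$ by (R1). Except with probability $e^{-\Lambda}$, we have $|I_0|\le2\eta m+3\Lambda$. A separation call costs $|I_0|$ queries, and an execution of Step 3 costs $n+|\mathcal A|$. The total is at most $\Pi_2(2\eta m+\mathrm{poly})=\mathcal O(m)+\mathrm{poly}$.

All the failure probabilities sum to at most $2\Lambda^{-3}+e^{-\Lambda/8}\le\Lambda^{-2}$. ∎

We can now prove Theorem 1.

*Proof.* There are at most $\Lambda$ stages. By Lemmas 6 and 7, all of them preserve (2), except with probability $27/\Lambda$. The final point then satisfies $F(\bar x)-F^*\le m/\kappa$.

In one stage, the probes and Step 6 use $\mathcal O(\Lambda Tm)$ queries. A batch drawn at rate $q'$ has at most $2q'm+3\Lambda$ indices, except with probability $e^{-\Lambda}$. Apart from $\mathrm{poly}$ queries in total, the tests therefore cost $\mathcal O(m)$ for an accepted proposal and $\mathcal O(2^jqm)$ for a proposal rejected at level $j$.

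By Lemma 5, the rejected proposals cost $\mathcal O(\Lambda^6\mu qm)=\mathcal O(\Lambda^6Km)$ in total. Adding the cost in Lemma 7 gives $\widetilde{\mathcal O}(Km)+\mathrm{poly}$ queries per stage. We abort the algorithm if it exceeds this budget. For large $C_0$, the overall failure probability is below $1/3$. ∎

## Appendix C. Proof for Theorem 2

We construct a random instance. It suffices to prove the claim for each deterministic algorithm on this instance, and then to average over the algorithm's random seed.

**The instance.** Put
$$s=\lceil C_1S\log(2m)\rceil,\qquad\beta=\frac1{4\sqrt S},\qquad r=\frac1{32S},$$
where $C_1$ is a large absolute constant. For small $c$ we have $Ss\le d$. In particular, $m\ge s\ge200$.

Form $n=\lfloor d/(Ss)\rfloor\ge d/(2Ss)$ *chains*, each an ordered list of $S$ *blocks*. The blocks are disjoint sets of $s$ coordinates. Independently, each block $b$ receives a uniform sign vector $\xi_b\in\{\pm1\}^s$ and a uniform *owner* $o(b)\in\{1,\dots,m\}$.

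Write $|x_b|=\|x_b\|_2/\sqrt s$ and $\rho_b(x)=\langle\xi_b,x_b\rangle/s$. Let $b^-$ be the block preceding $b$, with the convention $\rho_{b^-}\equiv1$ for a first block. The *link* and the *wall* of $b$ are the convex functions
$$l_b=\rho_{b^-}-\rho_b,\qquad h_b(x)=4\beta\min_{t\ge0}\big(|x_b-t\xi_b|+t\beta\big).$$
We always have $h_b(x)\le4\beta|x_b|$. Equality holds when $\rho_b(x)\le\beta|x_b|$, because then $|x_b-t\xi_b|\ge|x_b|-t\beta$. Define
$$g_i=\max\Big\{\frac1{2S},\ \max_bh_b,\ \max_{b:\,o(b)=i}l_b\Big\}-\frac1{2S}.$$

Let $p'=\min\{p,\max(2,\log d)\}$ and $\|z\|_\diamond=s^{-1/p'}\|z\|_{p'}$. Then
$$\max_b|z_b|\le\|z\|_\diamond\le e\,s^{-1/p}\|z\|_p,$$
so $g_i$ is $2$-Lipschitz in $\|\cdot\|_\diamond$. The components are
$$f_i(x)=\min_z\Big\{g_i(x+z)+\frac4r\|z\|_\diamond^2\Big\}.\tag{14}$$
A minimizer in (14) has $\|z\|_\diamond\le r/2$, and $\max(0,g_i-r/4)\le f_i\le g_i$.

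The function $\frac12\|\cdot\|_\diamond^2$ is $(p'-1)$-smooth in its own norm, and infimal convolution with a convex function preserves smoothness. So $f_i$ is $8(p'-1)/r$-smooth and $2$-Lipschitz in $\|\cdot\|_\diamond$. Take $\mathcal X$ to be the $\ell_p$ ball of radius $d^{1/p}$. Interpolating between these two bounds shows that Assumption 1 holds with
$$LR^{1+\nu}=\mathcal O\big(S^\nu(d/s)^\alpha\log(2m)\big).\tag{15}$$

Consider the point with $x_b=\xi_b$ for all $b$, and zero elsewhere. It lies in $\mathcal X$, all links vanish there, and all walls are at most $4\beta^2=1/(4S)$. Hence $F^*=0$.

Call a block *quiet at $x$* if $|\rho_b(x)|\le\beta|x_b|/2$.

**Lemma 8 (Quiet blocks are invisible).** *Let $\mathcal Q$ be a set of blocks that are quiet at $x$. In $g_i$, replace $h_b$ by $4\beta|x_b|$ for $b\in\mathcal Q$, and delete every link $l_b$ with $b,b^-\in\mathcal Q$. Then the value and the gradient of (14) at $x$ do not change.*

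*Proof.* Let $\|x'-x\|_\diamond\le r$ and $b\in\mathcal Q$. Then $|\rho_b(x')|\le\beta|x_b'|/2+2r$.

If $|x'_b|\ge4r/\beta$, then $|\rho_b(x')|\le\beta|x_b'|$, and so $h_b(x')=4\beta|x'_b|$. Otherwise $|\rho_b(x')|\le4r$ and $h_b(x')\le4\beta|x_b'|\le1/(2S)$. In both cases,
$$2|\rho_b(x')|\le\max\Big\{\frac1{2S},\ 4\beta|x_b'|\Big\}=\max\Big\{\frac1{2S},\ h_b(x')\Big\}.$$
So the modification does not change $g_i$ within distance $r$ of $x$. The modified function is also $2$-Lipschitz. Hence the two versions of (14) agree within distance $r/2$ of $x$. ∎

We can now prove Theorem 2.

*Proof.* We run the algorithm against an ideal oracle. Each chain has a *revealed* prefix, which is initially empty. Its first unrevealed block is its *frontier*.

On a query $(i,x)$, the oracle reveals frontier blocks owned by $i$ until none is left. It then answers with the modified function of Lemma 8, taking $\mathcal Q$ to be the set of all unrevealed blocks. An unrevealed block owned by $i$ is now not a frontier, so its link is deleted. Thus the answer depends only on revealed blocks.

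*The ideal oracle agrees with the true one.* Fix a block $b$ and a query number. The event that $b$ is still unrevealed does not depend on $\xi_b$, and on this event neither does the query point. By Hoeffding's inequality, the block is unrevealed and not quiet with probability at most $2e^{-s/(128S)}$. The same bound holds at the output $\hat x$.

There are at most $m$ blocks and $m^2$ points. For large $C_1$, with probability at least $0.99$ every unrevealed block is quiet at every query and at $\hat x$. By Lemma 8, the ideal run is then the true run.

*Most chains stay unfinished.* Call a block *fast* if it is revealed within the first $m/100$ queries during which it is a frontier. When a block becomes a frontier, its owner is still uniform. Until the block is revealed, the queried indices do not depend on that owner. So a block is fast with probability at most $1/100$.

Revealing a whole chain with fewer than $S/2$ fast blocks takes at least $(S/2)(m/100-1)\ge mS/400$ queries. By Markov's inequality, a given chain is therefore finished with probability at most $1/50$. By Markov's inequality again, at least $n/2$ chains are unfinished with probability at least $0.96$.

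Since there are at most $m$ blocks, with probability at least $0.99$ every component owns $\mathcal O(\log(2m))$ of them. The three events hold together with probability at least $0.9$, and we now assume that they do.

*The error.* Suppose that the last block $b$ of some unfinished chain has $\rho_b(\hat x)>1/4$. This block is quiet, so $h_b(\hat x)=4\beta|\hat x_b|>2$. Then every $f_i(\hat x)$ is at least one, and $F(\hat x)\ge m\ge n$.

Otherwise the links of each unfinished chain telescope to at least $3/4$. Summing over the blocks of such a chain gives
$$\sum_bf_{o(b)}(\hat x)\ge\sum_b\Big(l_b(\hat x)-\frac1{2S}-\frac r4\Big)\ge\frac18 .$$
When we add these bounds over the chains, each component is counted $\mathcal O(\log(2m))$ times.

In both cases $F(\hat x)-F^*=\Omega(n/\log(2m))$. With (15) and the values of $n$ and $s$,
$$\frac{F(\hat x)-F^*}{m\,LR^{1+\nu}}=\Omega\Big(\frac{(d/s)^{1-\alpha}}{m\,S^{1+\nu}\log^2(2m)}\Big)=\Omega\Big(\frac{(d/S)^{1-\alpha}}{m\,S^{1+\nu}\log^3(2m)}\Big).$$
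Rescaling the domain and the components gives the claim for all $L$ and $R$. ∎
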